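# What Second-Order Optimality Is Always Attainable in Nonconvex-Nonconcave Minimax Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonconvex minimization, approximate second-order stationary points always exist, and finding one costs only polynomially more than finding a first-order point. Minimax optimization has had no counterpart of this result. Local Nash equilibria and local minimax points may fail to exist, and the known PPAD characterizations concern first-order conditions only.

This paper provides the counterpart. Call a stationary point *balanced* if its Hessian has no more negative eigenvalues than there are maximizing variables, and no more positive eigenvalues than there are minimizing variables. We show that, at nondegenerate points, this is the strongest local refinement of stationarity that can always be satisfied. It holds at every stable point of gradient descent ascent, for every ratio of step sizes. Our main theorem is that finding a balanced point to inverse-polynomial accuracy is PPAD-complete, with or without box constraints. Second-order minimax optimization therefore reduces in polynomial time to first-order minimax optimization. The zero-sum structure is essential: in general-sum games, a much weaker refinement is already PPADS-hard.

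## 1 Introduction

In a minimax problem, one player chooses $x\in\mathbb R^{d_1}$ to make a payoff $f(x,y)$ small, and another chooses $y\in\mathbb R^{d_2}$ to make it large. Generative adversarial networks, robust training and competitive reinforcement learning all lead to payoffs that are neither convex in $x$ nor concave in $y$. Global solutions are then out of reach, and one has to decide which local guarantee to ask for.

For minimization this choice is well understood. A vanishing gradient is a weak guarantee, so one also asks for a positive semidefinite Hessian. Approximate points of this kind exist whenever $f$ is smooth and bounded below, and they can be found in polynomial time (Nesterov and Polyak, 2006; Jin et al., 2017).

For minimax problems, Jin, Netrapalli and Jordan (2020) introduced *local minimax points*. These have a clean second-order description, and they explain the stable points of gradient descent ascent (GDA) when the max-player is infinitely faster. However, they need not exist, and they do not cover the stable points at a finite ratio of speeds. Complexity theory has therefore concentrated on first-order equilibria, which always exist on compact convex domains. Finding one is now known to be PPAD-complete (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026). This leaves the following question.

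> **How much local optimality can be guaranteed in every minimax problem, and what does it cost beyond first-order stationarity?**

The answer to the first part is a condition on the full Hessian: it has at most $d_2$ negative and at most $d_1$ positive eigenvalues. The answer to the second part is that this condition costs nothing, up to polynomial factors.

There are reasons to expect otherwise. Brouwer's theorem gives no control over the type of the fixed point it produces. In general games, controlling even the sign of the Jacobian determinant is PPADS-hard. We show that in zero-sum games one can control the entire signature of the Hessian and remain in PPAD. At inverse-polynomial accuracy the picture is as follows.

| | First order | Second order |
|---|---|---|
| Minimization | polynomial time | polynomial time |
| Minimax | PPAD-complete | **PPAD-complete** (Theorems 8 and 10) |
| General-sum games | PPAD-complete | **PPADS-hard** (Theorem 11) |

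### 1.1 Our contributions

- We identify *balanced points* as the limit of local optimality. Any local criterion that selects a stationary point in every game must accept all nondegenerate balanced points (Sections 3.1 and 3.2).
- We show that every linearly stable point of GDA is balanced, at every ratio of step sizes (Section 3.3).
- As our main result, we give a deterministic polynomial-time reduction from finding an approximate balanced point to a single Brouwer problem. Apart from smoothness, it needs only a starting point with finite duality gap. The result extends to all smooth games on a box (Sections 4.1 and 4.2).
- We show that the corresponding task in general-sum games is PPADS-hard. Relative to an oracle, zero-sum games are thus strictly easier at second order (Section 4.3).

### 1.2 Related work

**Local optimality and dynamics.** Daskalakis and Panageas (2018) and Mazumdar et al. (2020) showed that GDA has stable points that are not local Nash equilibria. Local convergence to local minimax points is studied by Jin et al. (2020), Wang et al. (2020), and Hu and Simchi-Levi (2026). Letcher (2021) constructed a zero-sum game whose only stationary point is locally worst for both players; Theorem 6 is a general form of this phenomenon. Daskalakis et al. (2023) gave a globally convergent method for first-order equilibria, and Soleymani et al. (2026) found topological obstructions to learning them stably. Mangoubi and Vishnoi (2021) and Fiez et al. (2022) obtain tractable notions by restricting the max-player's algorithm. Their solutions need not be stationary points of $f$.

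**Complexity.** First-order hardness holds even for quadratic payoffs (Bernasconi et al., 2026b), and there is an exponential query lower bound (Bernasconi et al., 2026a). Two known refinements appear to leave PPAD. Finding a positive-index Nash equilibrium is PPADS-complete (Kontogiannis et al., 2026b). Finding a second-order stationary point of a minimization problem to exponentially small accuracy is PLS-complete (Kontogiannis et al., 2026a).

**Critical point theory.** The existence of critical points with the signature we require is classical. It comes from the saddle point theorem of Rabinowitz (1978) and the Morse index estimates of Lazer and Solimini (1988). Fang and Ghoussoub (1994) give such estimates for approximate critical points. We do not claim existence as new. Those proofs deform entire families of $d_2$-dimensional sets and give no bound on search complexity. Our contribution is a proof of polynomial size that uses only Brouwer's theorem. Its repeated return to the skeleton of a grid is inspired by the deformation theorem of Federer and Fleming (1960).

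## 2 Preliminaries

**Notation.** We write $z=(x,y)$ and $d=d_1+d_2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We set $\sigma_i=1$ if coordinate $i$ belongs to $x$, and $\sigma_i=-1$ if it belongs to $y$. The *inertia* of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. We use Haynsworth's formula: the inertia of a symmetric matrix is that of an invertible principal block plus that of its Schur complement.

### 2.1 Local equilibria

A point $(x^\star,y^\star)$ is a *local Nash equilibrium* if $x^\star$ locally minimizes $f(\cdot,y^\star)$ and $y^\star$ locally maximizes $f(x^\star,\cdot)$. It is a *local minimax point* if there is a function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that
$$f(x^\star,y)\le f(x^\star,y^\star)\le\max_{\|y'-y^\star\|\le h(\delta)}f(x,y')$$
for all small $\delta$ and all $x,y$ within $\delta$ of $x^\star,y^\star$.

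Jin et al. (2020) showed that a local minimax point is stationary. If $\nabla^2_{yy}f$ is invertible there, it also satisfies
$$\nabla^2_{yy}f\prec0,\qquad \nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f\succeq0. \tag{1}$$

In the unconstrained setting we make the following assumption.

**Assumption A.** Both $\nabla f$ and $\nabla^2f$ are $\ell$-Lipschitz on $\mathbb R^d$. A point $z^\circ=(x^\circ,y^\circ)$ is given such that
$$U:=\sup_y f(x^\circ,y)\quad\text{and}\quad L:=\inf_x f(x,y^\circ)\quad\text{satisfy}\quad U-L\le\Delta<\infty .$$

When $d_2=0$, the last condition is the usual $f(x^\circ)-\inf f\le\Delta$.

### 2.2 Total search problems

Consider a directed graph on $\{0,1\}^N$ with in- and out-degrees at most one. It is described by successor and predecessor circuits, and $0^N$ is a source. PPAD consists of the problems that reduce to finding a sink or another source. PPADS consists of those that reduce to finding a sink. We have PPAD $\subseteq$ PPADS, and the inclusion is strict relative to an oracle (Papadimitriou, 1994; Beame et al., 1998).

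A payoff is given by a polynomial-time program that evaluates $f$, $\nabla f$ and $\nabla^2f$ at rational points to any requested number of bits. The bounds in our assumptions are promises. **The parameters $\ell$, $\Delta$ and $1/\epsilon$ are given in unary**, as in the regime where gradient methods for minimization run in polynomial time.

**Fact 1** (Papadimitriou, 1994; Etessami and Yannakakis, 2010). Let $T$ be a polynomial-time computable map of a cube into itself, with Lipschitz constant at most exponential in the input size. Given $\rho>0$ in binary, finding a rational $s$ with $\|T(s)-s\|_\infty\le\rho$ is in PPAD.

**Fact 2** (Bernasconi et al., 2026b). Given a quadratic polynomial $f$ with coefficients in $[-1,1]$ and an inverse-polynomial $\epsilon$, it is PPAD-hard to find $z\in[0,1]^d$ such that $\sigma_i\,\partial_if(z)\,(t-z_i)\ge-\epsilon$ for all $i$ and all $t\in[0,1]$.

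## 3 Main Results

This section defines balanced points, shows that no stronger local guarantee is always available, and relates them to GDA. Section 4 determines their complexity. Proofs are in the appendices.

### 3.1 Balanced points

**Definition 3.** Consider a symmetric matrix indexed by $p$ minimizing and $q$ maximizing coordinates. It is **$\epsilon$-balanced** if it has at most $q$ eigenvalues below $-\epsilon$ and at most $p$ eigenvalues above $\epsilon$. A point $z$ is an **$\epsilon$-balanced point** of $f$ if $\|\nabla f(z)\|\le\epsilon$ and $\nabla^2f(z)$ is $\epsilon$-balanced. We omit $\epsilon$ when it is zero.

A matrix is $\epsilon$-balanced exactly when it lies within distance $\epsilon$ of a balanced matrix. One direction is Weyl's inequality. For the other, replace all eigenvalues in $[-\epsilon,\epsilon]$ by zero.

For $d_2=0$, balanced points are the usual second-order stationary points. In general they have the following meaning.

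**Proposition 4.** Let $z^\star$ be a stationary point of a $C^2$ function $f$.

1. If $z^\star$ is a local Nash equilibrium, then it is balanced.
2. If $\nabla^2_{yy}f(z^\star)\prec0$, then $z^\star$ is balanced if and only if (1) holds.
3. Suppose $\nabla^2f(z^\star)$ is invertible. Then $z^\star$ is balanced if and only if there are matrices $M_1,M_2$ such that $x^\star$ is a nondegenerate local minimum of $x\mapsto f(x,\,y^\star+M_1(x-x^\star))$ and $y^\star$ is a nondegenerate local maximum of $y\mapsto f(x^\star+M_2(y-y^\star),\,y)$.

In part 3, each player is locally optimal against some conjectured reaction of the opponent, as in the theory of conjectural variations (Bresnahan, 1981). Strict local Nash equilibria are the case $M_1=M_2=0$. Strict local minimax points are the case $M_2=0$, and strict local maximin points are the case $M_1=0$.

### 3.2 Existence and optimality

**Theorem 5.** Under Assumption A, for every $\epsilon>0$ there is an $\epsilon$-balanced point $z$ with $L-\epsilon\le f(z)\le U+\epsilon$. If $\|\nabla f\|$ is bounded away from zero outside a compact set, the same holds with $\epsilon=0$.

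We next show that this guarantee cannot be strengthened. A *local criterion* is any rule that accepts or rejects a stationary point according to the germ of $f$ there. It may use derivatives of all orders and may treat the two players differently.

Let $\mathcal F$ be the class of $C^\infty$ payoffs that equal $c+\|x-x_0\|^2-\|y-y_0\|^2$ outside a compact set, for some $c,x_0,y_0$. Call a criterion *universal* if it accepts at least one point of every $f\in\mathcal F$.

**Theorem 6.** Being balanced is a universal local criterion. Every universal local criterion accepts every smooth germ at a balanced point with invertible Hessian.

Thus the non-existence of local minimax points cannot be repaired by another refinement of stationarity that keeps the follower locally optimal. Every universal criterion must accept even the origin of $-x^2+y^2$.

### 3.3 Relation to the limit points of GDA

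For $\gamma>0$, let $V_\gamma=(-\nabla_xf/\gamma,\ \nabla_yf)$. With step size $\eta$, the iteration $\gamma$-GDA is $z_{t+1}=z_t+\eta V_\gamma(z_t)$. Its extragradient and optimistic variants are
$$z_{t+1}=z_t+\eta V_\gamma\big(z_t+\eta V_\gamma(z_t)\big),\qquad z_{t+1}=z_t+2\eta V_\gamma(z_t)-\eta V_\gamma(z_{t-1}).$$

For each finite $\gamma$, Jin et al. (2020) exhibited stable points that are neither local minimax nor local maximin. Balanced points include all of these.

**Proposition 7.** Let $z^\star$ be a stationary point of a $C^2$ payoff that is not balanced. For all $\gamma,\eta>0$, the linearization of each of the three methods at $z^\star$ has a real eigenvalue larger than $1$.

## 4 Computing Balanced Points

### 4.1 Reduction to one fixed-point problem

**Theorem 8 (Main theorem).** Under Assumption A, finding an $\epsilon$-balanced point is PPAD-complete. The problem remains in PPAD if we also require $L-\epsilon\le f(z)\le U+\epsilon$.

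With Fact 2, this shows that one call to a first-order minimax solver, even one restricted to quadratic payoffs, suffices to find a second-order point of a general payoff.

We describe the idea, taking $z^\circ=0$. Look for a path along which $f$ *decreases in all variables jointly*, starting in $\{x=0\}$ and ending in $\{y=0\}$. This is a two-point boundary value problem, and Brouwer's theorem solves it. The total decrease is at most $\Delta$, so a long path must stall somewhere. We have to prevent it from stalling at an unbalanced point.

Near a point with $d_2+1$ negative eigenvalues, there is a continuous descent move $u$ that works except very close to an affine subspace of codimension $d_2+1$. A generic such subspace misses the $d_2$-dimensional skeleton of a grid. Near a point with $d_1+1$ positive eigenvalues, there is likewise an ascent move $v$ that works on the $d_1$-dimensional skeleton. We apply that move backward in time.

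So the path should lie on the $d_2$-skeleton when read forward, and on the $d_1$-skeleton when read backward. No continuous rounding map can enforce this, but a pair of maps can. For a mesh $\mu>0$ and $k\in\mathbb Z$, define
$$\big(a(t),b(t)\big)=\begin{cases}\big(k\mu,\ 2t-k\mu\big), & t\in[k\mu,(k+\tfrac12)\mu],\\[2pt] \big(2t-(k+1)\mu,\ (k+1)\mu\big), & t\in[(k+\tfrac12)\mu,(k+1)\mu].\end{cases}$$
Both functions are continuous, fix $\mu\mathbb Z$, and stay within $\mu/2$ of $t$. At every $t$, at least one of them lies in $\mu\mathbb Z$. Apply them coordinatewise, and let $\dim(z)$ be the number of coordinates of $z$ outside $\mu\mathbb Z$. Then
$$\dim(a(s))+\dim(b(s))\le d\qquad\text{for all }s\in\mathbb R^d. \tag{2}$$

---

**Algorithm 1: Two-sided descent**

**Input:** the payoff $f$, with $z^\circ=0$, and the accuracy $\epsilon$.

1. Define the length $n$, the moves $u_j,v_j$ and a small generic vector $\zeta$ as in Appendix B.
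2. With one call to a Brouwer solver, find $s_0,\dots,s_n\in\mathbb R^d$ such that $s_0$ has $x$-part zero, $s_n$ has $y$-part zero, and the points $z_j=a(s_j)$ and $w_j=b(s_j)$ satisfy, to high precision,
$$z_{j-1}+u_j(z_{j-1})+\zeta=w_j+v_j(w_j),\qquad j=1,\dots,n .$$
3. **Return** an approximately balanced point found next to one of the $z_j$.

---

Because $\zeta$ is generic, equation $j$ forces $\dim(z_{j-1})+\dim(w_j)\ge d$. Combined with (2), this carries $\dim(z_0)\le d_2$ forward along the whole path and carries $\dim(w_n)\le d_1$ backward. Hence *every* solution of the Brouwer problem lies on the required skeleta, and it can stall only near a balanced point.

### 4.2 Constrained games

On a box, the second-order condition applies to the coordinates that are not held at a bound.

**Definition 9.** A point $z\in[0,1]^d$ is **$\epsilon$-balanced on the box** if there is a set $F$ of coordinates such that:

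1. $|\partial_if(z)|\le\epsilon$ for $i\in F$;
2. for $i\notin F$, either $z_i=0$ and $\sigma_i\partial_if(z)\ge-\epsilon$, or $z_i=1$ and $\sigma_i\partial_if(z)\le\epsilon$;
3. the principal submatrix of $\nabla^2f(z)$ on $F$ is $\epsilon$-balanced.

Conditions 1 and 2 imply the first-order condition in Fact 2.

**Theorem 10.** Suppose $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most $\ell$ on $[0,1]^d$. Finding an $\epsilon$-balanced point on the box is PPAD-complete. Moreover, there is an exactly balanced point $z$ on the box with
$$\max_y\min_xf\ \le\ f(z)\ \le\ \min_x\max_yf .$$

### 4.3 Zero-sum versus general-sum games

A two-player game with losses $c_1,c_2$ has gradient field $\Xi=(\nabla_xc_1,\nabla_yc_2)$. Call $z$ an *$\epsilon$-equilibrium of nonnegative index* if $\|\Xi(z)\|\le\epsilon$ and the Jacobian $\partial\Xi(z)$ lies within $\epsilon$ of a matrix with nonnegative determinant. This is a weak requirement, since a negative determinant makes gradient play unstable.

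**Theorem 11.** Finding an $\epsilon$-equilibrium of nonnegative index is in PPAD for zero-sum games satisfying Assumption A. For general-sum games it is PPADS-hard. This holds even if $\epsilon$ is inverse polynomial, each loss is strongly convex in the player's own variable, and the first two derivatives of $\Xi$ are polynomially bounded.

## 5 Conclusions

Balanced points extend second-order stationarity from minimization to minimax problems. They exist under the natural analogue of a lower bound, they include all stable points of GDA, and no universal local criterion improves on them at nondegenerate points. At inverse-polynomial accuracy, they are exactly as hard to find as first-order equilibria.

The results have limits. A balanced point need not be locally optimal for either player, which Theorem 6 shows is unavoidable. The reduction does not give an efficient algorithm, since the first-order problem is already hard. Finally, Theorem 10 cannot extend to $\epsilon$ given in binary unless PLS $\subseteq$ PPAD, because the case $d_2=0$ is then PLS-hard (Kontogiannis et al., 2026a).

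## A Proofs for Section 3

Theorem 5 is proved together with Theorem 8 in Appendix B. In this appendix, $H=\nabla^2f(z^\star)$.

**Proof of Proposition 4.**

1. The form $H$ is nonnegative on the $x$-subspace, so it has at most $d-d_1=d_2$ negative eigenvalues. It is nonpositive on the $y$-subspace, so it has at most $d_1$ positive eigenvalues.

2. The block $\nabla_{yy}^2f$ supplies $d_2$ negative eigenvalues. By Haynsworth's formula, $H$ is balanced exactly when the Schur complement supplies no more.

3. The stated conditions say that $H$ is positive definite on the graph of $M_1$ and negative definite on the graph of $M_2$. These subspaces have dimensions $d_1$ and $d_2$, so $H$ is balanced. Conversely, an invertible balanced $H$ is positive definite on some $d_1$-dimensional subspace. This is an open condition, and graphs over the $x$-subspace are dense among subspaces of that dimension. This gives $M_1$, and $M_2$ is obtained in the same way. ∎

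**Proof of Theorem 6.** Every $f\in\mathcal F$ satisfies Assumption A, and its gradient norm tends to infinity at infinity. Theorem 5 gives the first claim.

For the second claim, let $g$ be a smooth germ at a balanced point with invertible Hessian. Translate the point to the origin, and let $Q(z)=\|x\|^2-\|y\|^2$. The Hessians of $g$ and $Q$ have the same inertia. By the Morse lemma, $g=g(0)+Q\circ\varphi$ near $0$, for a local diffeomorphism $\varphi$ fixing $0$. A coordinate reflection preserves $Q$, so we may assume $\det\partial\varphi(0)>0$.

The germs $\varphi(tz)/t$, for $t\in[0,1]$, connect $\varphi$ smoothly to its linear part. The linear part is connected to the identity through invertible matrices. Cut off the time-dependent vector field that generates this isotopy, leaving it unchanged near $0$. Its flow gives a diffeomorphism $\bar\varphi$ of $\mathbb R^d$ that equals $\varphi$ near $0$ and the identity outside a compact set.

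Now $f=g(0)+Q\circ\bar\varphi$ lies in $\mathcal F$ and has germ $g$ at $0$. It has no other stationary point. A universal criterion must therefore accept $g$. ∎

**Proof of Proposition 7.** The Jacobian of $V_\gamma$ is $-\Gamma H$, where $\Gamma=\operatorname{diag}(I_{d_1}/\gamma,-I_{d_2})$. Suppose it has no positive real eigenvalue. Then the symmetric matrix $H+t\Gamma^{-1}$ is invertible for all $t>0$, so its inertia does not depend on $t$. For large $t$ it has $d_1$ positive and $d_2$ negative eigenvalues. Letting $t\to0$ shows that $H$ is balanced, a contradiction.

Hence $-\Gamma H$ has an eigenvalue $t>0$. The linearization of GDA has the eigenvalue $1+\eta t$, and that of extragradient has $1+\eta t+\eta^2t^2$. The linearization of the optimistic method has the roots of $\lambda^2-(1+2\eta t)\lambda+\eta t$ among its eigenvalues. This polynomial is negative at $\lambda=1$, so one root exceeds $1$. ∎

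## B Proofs for Section 4.1

We prove Theorem 5 and the membership part of Theorem 8. Hardness is proved in Appendix C. Throughout, *short* means rational with bit length bounded by a known polynomial in the input size.

### B.1 Parameters

After scaling $f$ and translating, we may assume that $\ell=1$, $z^\circ=0$, $\epsilon\le1$, and that $\epsilon$ and $\Delta$ are rational. We find a $2\epsilon$-balanced point, which suffices. Set
$$m=d+1,\qquad r=\frac{\epsilon}{1200m^6},\qquad \tau=\frac r{12m^3},\qquad \nu=m^2r^2\tau,\qquad \eta=\frac{\epsilon\tau^2}{16},$$
$$N=\lfloor2\Delta/\eta\rfloor+1,\qquad n=mN,\qquad G=1+\Delta+(n+2)d,\qquad \mu=\frac{\nu}{2Gd}.$$
Here $r$ is the side of a cube, $\tau$ is a step length, $\eta$ is the gain from a successful move, and $\nu$ is the error allowed in any move. The length $n$ is polynomial in $d$, $\Delta$ and $1/\epsilon$. Direct substitution gives
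$$3m\nu\le\eta/2,\qquad \mu\le\tau/2,\qquad 3m^2\tau=\frac r{4m}. \tag{3}$$

One gradient step in $y$ shows $U\ge f(0)+\frac12\|\nabla_yf(0)\|^2$. Likewise $L\le f(0)-\frac12\|\nabla_xf(0)\|^2$. Hence $\|\nabla f(0)\|\le\sqrt{2\Delta}$, and $f$ is $G$-Lipschitz on $\Omega=[-n-2,n+2]^d$.

We obtain genericity from the usual lexicographic perturbation. A *$B$-hyperplane* in $\mathbb R^e$ is a set $\{t:\alpha^\top t=\beta\}$ with $\alpha\in\mathbb Z^e\setminus\{0\}$, $\beta\in\mathbb Z$ and $\|\alpha\|_\infty\le B$. By Cramer's rule, a proper affine subspace that is the image of an affine map with short coefficients lies in a $B$-hyperplane, where $\log B$ is polynomially bounded.

**Lemma 12.** Let $e\le d$, $B\ge1$ and $0<\theta\le1/(4B)$. The point $(\theta,\theta^2,\dots,\theta^e)$ has $\ell_\infty$-distance at least $\theta^d/(2dB)$ from every $B$-hyperplane.

*Proof.* We have $B\sum_{i\ge1}\theta^i\le1/3$. If $\beta\ne0$, then $|\sum_i\alpha_i\theta^i-\beta|\ge2/3$. If $\beta=0$ and $\alpha_k$ is the first nonzero coefficient, the same quantity is at least $2\theta^k/3$. In both cases it is at least $\theta^d/2$. Divide by $\|\alpha\|_1\le dB$. ∎

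### B.2 The local moves

For each *color* $c\in\{0,\dots,d\}$, the walls $\{z:z_i\in r(\mathbb Z+c/m)\}$ divide $\mathbb R^d$ into cubes of side $r$. A single coordinate can be at distance less than $r/(2m)$ from the walls of at most one color. There are $d$ coordinates and $d+1$ colors, so
$$\text{every point is at distance at least } r/(2m)\text{ from all walls of some color.} \tag{4}$$

Fix a color, and set
$$\chi(z)=\min\Big\{1,\ \frac{4m}{r}\operatorname{dist}(z,\text{walls})\Big\}.$$
Let $[\,\cdot\,]_\chi$ clip each coordinate of a vector to $[-\chi,\chi]$.

Consider a cube of this color that meets $\Omega$, with center $p$. By a fixed deterministic procedure, compute a short vector $g$ and a short symmetric matrix $H$, each within $r^2$ of $\nabla f(p)$ and $\nabla^2f(p)$ respectively. Put $q(z)=g+H(z-p)$. The *type* of the cube is the first of the following cases that applies. It determines the moves $u$ and $v$ on the cube.

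**Type 1: $\|g\|>\epsilon$.** Let $i$ maximize $|g_i|$. Set $u(z)=-\tau\chi(z)\operatorname{sign}(g_i)\,e_i$ and $v=0$.

**Type 2: $H$ has at least $d_2+1$ eigenvalues below $-\epsilon$.** Compute a short matrix $W$ with $d_2+1$ orthogonal columns, of lengths in $[\frac12,1]$, on whose span $H+\epsilon I$ is negative definite. Set $v=0$ and
$$u(z)=-\tau W\Big[\frac{W^\top q(z)-\xi}{\kappa}\Big]_{\chi(z)} .$$

**Type 3: $H$ has at least $d_1+1$ eigenvalues above $\epsilon$.** Compute a short matrix $W$ with $d_1+1$ orthogonal columns, of lengths in $[\frac12,1]$, on whose span $H-\epsilon I$ is positive definite. Set $u=0$ and
$$v(z)=\tau W\Big[\frac{W^\top q(z)-\xi}{\kappa}\Big]_{\chi(z)} .$$

**Type 4: none of the above.** Then $p$ is $2\epsilon$-balanced. Set $u=v=0$.

The type and the matrix $W$ can be computed in polynomial time. Diagonalize $H\pm\epsilon I$ by a rational congruence, apply Gram–Schmidt to the chosen columns without normalizing, and rescale them by powers of two.

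It remains to choose $\xi$ and $\kappa$. A point $z\in\Omega$ lies in a *grid flat* of dimension $\dim(z)$, obtained by fixing those coordinates of $z$ that belong to $\mu\mathbb Z$. The fixed values are short. For a cube of type 2, the map $W^\top q$ sends a grid flat of dimension at most $d_2$ to a proper affine subspace of $\mathbb R^{d_2+1}$. For type 3, the same holds with $d_1$ in place of $d_2$. All these subspaces lie in $B$-hyperplanes, for a single short $B$. Let
$$\theta=\min\{1/(4B),\ r^2/2\},\qquad \xi=(\theta,\theta^2,\dots),\qquad \kappa=\theta^d/(2dB),$$
where $\xi$ has one entry for each column of $W$. By Lemma 12,
$$\|W^\top q(z)-\xi\|_\infty\ge\kappa\qquad\text{if }\dim(z)\le d_2\text{ (type 2), or if }\dim(z)\le d_1\text{ (type 3)}. \tag{5}$$

Both moves vanish on the walls, so they are continuous on $\Omega$. They are piecewise affine with short coefficients, and their norms are at most $\tau\sqrt d$.

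**Lemma 13.** For all $z\in\Omega$,
$$f(z+u(z))-f(z)\le\nu\qquad\text{and}\qquad f(z)-f(z+v(z))\le\nu .$$
Suppose also that $\chi(z)=1$. If the cube of $z$ has type 1 or 2 and $\dim(z)\le d_2$, the first bound improves to $\nu-\eta$. If it has type 3 and $\dim(z)\le d_1$, the second bound improves to $\nu-\eta$.

*Proof.* The segment from $z$ to $z+u(z)$ stays within $r\sqrt d$ of $p$. Along it, $\nabla f$ and $\nabla^2f$ differ from $g$ and $H$ by at most $r\sqrt d+r^2\le\epsilon/(2\sqrt d)$.

For type 1, we have $|g_i|\ge\epsilon/\sqrt d$. The move therefore lowers $f$ by at least $\tau\chi(z)\epsilon/(2\sqrt d)$. This is nonnegative, and it is at least $\eta$ when $\chi(z)=1$.

For type 2, write $u=-\tau Wh$, where $h$ is the clipped vector. Since $u^\top Hu\le-\epsilon\|u\|^2$, Taylor's theorem gives
$$f(z+u)-f(z)\le q(z)^\top u+\|\nabla f(z)-q(z)\|\,\|u\|-\frac\epsilon4\|u\|^2 .$$
Clipping preserves signs, so $(W^\top q(z)-\xi)^\top h\ge0$. Hence
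$$q(z)^\top u\le-\tau\,\xi^\top h\le\tau dr^2/2.$$
The Lipschitz bound on the Hessian gives $\|\nabla f(z)-q(z)\|\le(d/8+2)r^2$. The first two terms in the Taylor bound therefore sum to at most
$$\tau r^2\big(d/2+(d/8+2)\sqrt d\big)\le m^2r^2\tau=\nu .$$
If $\chi(z)=1$ and $\dim(z)\le d_2$, then (5) shows that $|h_i|=1$ for some $i$. The columns of $W$ are orthogonal, so $\|u\|\ge\tau/2$. The last term in the Taylor bound is then at most $-\eta$.

Type 3 follows by applying the argument for type 2 to $-f$. ∎

### B.3 The fixed-point problem

For $j=1,\dots,n$, let $u_j$ and $v_j$ be the moves of color $j\bmod m$.

Suppose $z,w\in\Omega$ satisfy $\dim(z)+\dim(w)<d$. Take the affine piece of $u_j$ at $z$ and the affine piece of $v_j$ at $w$, and restrict them to the grid flats of $z$ and $w$. This shows that
$$w+v_j(w)-z-u_j(z)$$
lies in the image of a space of dimension less than $d$ under an affine map with short coefficients. So it lies in a $B'$-hyperplane, for a single short $B'$ independent of $z$, $w$ and $j$. Let
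$$\theta'=\min\{1/(4B'),\ \mu/2\},\qquad \zeta=(\theta',\dots,\theta'^{\,d}),\qquad \rho=\theta'^{\,d}/(8dB').$$
By Lemma 12, $\zeta$ is at $\ell_\infty$-distance at least $4\rho$ from every $B'$-hyperplane. Therefore, for $z,w\in\Omega$,
$$\|w+v_j(w)-z-u_j(z)-\zeta\|_\infty\le2\rho\quad\Longrightarrow\quad\dim(z)+\dim(w)\ge d. \tag{6}$$

The unknown is $s=(s_0,\dots,s_n)$, where the blocks $s_0^x$ and $s_n^y$ are fixed at zero. The remaining $nd$ coordinates range over $[-n,n]$. With $z_j=a(s_j)$ and $w_j=b(s_j)$, define
$$D_j(s)=(z_{j-1}-s_{j-1})+u_j(z_{j-1})+\zeta-v_j(w_j)-(w_j-s_j),$$
$$T(s)_j^x=\sum_{i\le j}D_i(s)^x,\qquad T(s)^y_j=-\sum_{i>j}D_i(s)^y .$$
Since $\|D_j\|_\infty\le1$, the map $T$ sends $[-n,n]^{nd}$ into itself. It is computable in polynomial time, and its Lipschitz constant is short. By Fact 1, finding $s$ with $\|T(s)-s\|_\infty\le\rho$ is in PPAD.

### B.4 Every solution yields a balanced point

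Fix such an $s$. Taking differences in $j$ gives $\|s_j-s_{j-1}-D_j(s)\|_\infty\le2\rho$. Equivalently,
$$w_j+v_j(w_j)=z_{j-1}+u_j(z_{j-1})+\zeta_j,\qquad\|\zeta_j-\zeta\|_\infty\le2\rho. \tag{7}$$
In particular $\|\zeta_j\|_\infty\le\mu$. We also have $\|z_j-w_j\|_\infty\le\mu$.

**The path lies on the skeleta.** By (2), (6) and (7),
$$\dim(z_j)\le d-\dim(w_j)\le\dim(z_{j-1}),\qquad \dim(w_{j-1})\le d-\dim(z_{j-1})\le\dim(w_j).$$
The $x$-part of $z_0$ and the $y$-part of $w_n$ are zero. Hence
$$\dim(z_j)\le d_2\quad\text{and}\quad\dim(w_j)\le d_1\qquad\text{for all }j. \tag{8}$$

**The payoff decreases.** All points in (7) lie in $\Omega$, where $f$ is $G$-Lipschitz. Since $2G\mu\sqrt d\le\nu$,
$$f(z_j)-f(z_{j-1})\le\big[f(z_{j-1}+u_j(z_{j-1}))-f(z_{j-1})\big]+\big[f(w_j)-f(w_j+v_j(w_j))\big]+\nu. \tag{9}$$
By Lemma 13, the right side is at most $3\nu$.

Divide the rounds into $N$ blocks, where block $k$ consists of rounds $km+1,\dots,(k+1)m$. Let $\phi_k=f(z_{km})$. By (3), every block satisfies $\phi_{k+1}\le\phi_k+\eta/2$.

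By (4), the point $z_{km}$ lies in a cube $C_k$ of some color, at distance at least $r/(2m)$ from its walls. One round moves the path by at most $2\tau\sqrt d+2\mu\le3m\tau$ in $\ell_\infty$. By (3), all the points $z_j$ and $w_j$ of block $k$ are therefore within $r/(4m)$ of $z_{km}$. In the round $j$ of this block that has the color of $C_k$, both $z_{j-1}$ and $w_j$ lie in $C_k$ and have $\chi=1$.

Call block $k$ *stalled* if $C_k$ has type 4. If it is not stalled, then (8) and Lemma 13 improve one bracket in (9) by $\eta$. In that case
$$\phi_{k+1}\le\phi_k-\eta/2.$$

The $x$-part of $z_0$ and the $y$-part of $z_n$ are zero, so $\phi_0\le U$ and $\phi_N\ge L$. Since $N\eta/2>\Delta$, some block is stalled. The center of its cube is $2\epsilon$-balanced, and a scan of the blocks finds it.

**The value guarantee.** Let $\phi^-=\min\{\phi_N,f(0)\}$ and $\phi^+=\max\{\phi_0,f(0)\}$. Then $L\le\phi^-\le\phi^+\le U$. We claim that some stalled block $k$ has $\phi_k\in[\phi^--\eta/2,\ \phi^+]$.

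The first stalled block $k$ has $\phi_k\le\phi_0$. If also $\phi_k\ge\phi^-$, we are done. Otherwise, since $\phi_N\ge\phi^-$, some block $k'\ge k$ has $\phi_{k'}<\phi^-\le\phi_{k'+1}$. The payoff rises in that block, so it is stalled, and $\phi_{k'}\ge\phi^--\eta/2$. This proves the claim.

By evaluating $f$ along the path, we can find a stalled block whose value lies in this interval up to an error of $\epsilon/4$. The center $p$ of its cube has $\|\nabla f(p)\|\le2\epsilon$, so
$$|f(p)-\phi_k|\le2\epsilon r\sqrt d+dr^2\le\epsilon/4.$$
Thus $L-\epsilon\le f(p)\le U+\epsilon$. This proves membership in Theorem 8.

For Theorem 5, running times are irrelevant. Only finitely many cubes and grid flats meet $\Omega$, so $B$ and $B'$ exist for any choice of rational approximations. Brouwer's theorem then supplies $s$. The exact statement follows by letting $\epsilon\to0$ along a convergent subsequence, since the balanced matrices form a closed set. ∎

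## C Proofs for Section 4.2

**Lemma 14.** Let $M$ be a balanced matrix, let $i$ be a coordinate, and let $c\ge0$. Then either $M-c\,\sigma_ie_ie_i^\top$ is balanced, or the matrix $M'$ obtained by deleting row and column $i$ is balanced.

*Proof.* Let there be $p$ minimizing and $q$ maximizing coordinates. By symmetry, assume $\sigma_i=1$. The matrix $M_0=M-ce_ie_i^\top$ satisfies $M_0\preceq M$, so it has at most $p$ positive eigenvalues. If it is not balanced, it has at least $q+1$ negative eigenvalues.

The matrix $M'$ is a principal submatrix of both $M_0$ and $M$. By interlacing, it has at least $q$ and at most $q$ negative eigenvalues. Its size is $p+q-1$, so it has at most $p-1$ positive eigenvalues. ∎

**Proof of Theorem 10 and of hardness in Theorem 8.** We reduce the problem on the box to the unconstrained problem. Scale so that $\ell=1$ and $\epsilon\le1$. Put $\delta=\epsilon/4$ and $\omega=\delta^2/(10d)$.

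*The extension.* Let $\pi:\mathbb R\to[0,1]$ be a $C^3$ piecewise polynomial that is the identity on $[\omega,1-\omega]$. Choose it with $0\le\pi'\le1$ and with its second and third derivatives bounded by a polynomial in $1/\omega$.

Let $\beta$ be symmetric about $1/2$ and zero on $[2\omega,1-2\omega]$. On $[\omega,2\omega]$, set $\beta(t)=(2\omega-t)^3/\omega^2$. For $t\le\omega$, continue it by its second-order Taylor polynomial at $\omega$. Then $\beta$ is nonnegative and convex, and $|\beta'|\ge3$ outside $(\omega,1-\omega)$. Inside that interval,
$$\beta''=\frac2\omega\sqrt{3|\beta'|}. \tag{10}$$

Define
$$\tilde f(z)=f(\pi(z_1),\dots,\pi(z_d))+\sum_i\sigma_i\beta(z_i).$$
Its gradient and Hessian have Lipschitz constants polynomial in $d/\epsilon$. For any $z^\circ\in[2\omega,1-2\omega]^d$,
$$\sup_y\tilde f(x^\circ,y)\le\max_yf(x^\circ,y),\qquad\inf_x\tilde f(x,y^\circ)\ge\min_xf(x,y^\circ). \tag{11}$$
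So $\tilde f$ satisfies Assumption A with $\Delta=2$. Let $\tilde z$ be any $\delta$-balanced point of $\tilde f$.

*First-order conditions.* We have $|\beta'(\tilde z_i)|\le1+\delta<3$ for all $i$. Hence $\tilde z\in(\omega,1-\omega)^d$, where $\pi$ is the identity. Obtain $z$ by moving each coordinate that is within $2\omega$ of $0$ or $1$ to that endpoint. Then $\|z-\tilde z\|\le2\omega\sqrt d\le\delta$.

Since $\beta'\le0$ near $0$ and $\beta'\ge0$ near $1$, every moved coordinate satisfies condition 2 of Definition 9 with error $2\delta$. Let $E=\{i:|\beta'(\tilde z_i)|>\delta\}$, which consists of moved coordinates. Every $i\notin E$ has $|\partial_if(z)|\le3\delta$. Conditions 1 and 2 therefore hold for any set $F$ that avoids $E$ and contains all unmoved coordinates.

*Second-order condition.* Let $D=\operatorname{diag}(\sigma_i\beta''(\tilde z_i))$. There is a symmetric $A$ with $\|A-\nabla^2f(\tilde z)\|\le\delta$ such that $A+D$ is balanced. In particular $\|A\|\le2$.

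By (10), $|D_{ii}|\ge2+4/\delta$ for $i\in E$. The block of $A+D$ on $E$ thus has the same inertia as the block of $D$, and its inverse has norm at most $\delta/4$. By Haynsworth's formula, its Schur complement is balanced on the remaining coordinates. This complement has the form $A'+D_{E^c}$, with $\|A'-A_{E^c}\|\le\delta$.

Apply Lemma 14 to each remaining moved coordinate in turn. Each application either removes the term $D_{ii}$ or deletes the coordinate, and the matrix stays balanced. Unmoved coordinates have $D_{ii}=0$. We end with an admissible set $F$ for which $A'_F$ is balanced. This matrix lies within $3\delta$ of $\nabla^2f(z)_F$, so $z$ is $\epsilon$-balanced on the box.

*Conclusion.* This reduction and Appendix B place the box problem in PPAD. By Fact 2 it is PPAD-hard, and by the same reduction so is the unconstrained problem.

For the exact statement, take a minimax strategy for $x$ and a maximin strategy for $y$, and let $z^\circ$ be the nearest point to this pair in $[2\omega,1-2\omega]^d$. Choose $\tilde z$ by Theorem 5. We have $|f(z)-\tilde f(\tilde z)|\le\delta+d\omega$. By (11), $f(z)$ lies within $O(\epsilon)$ of the interval between the maximin and minimax values. Let $\epsilon\to0$ along a subsequence on which $F$ is constant and $z$ converges. ∎

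## D Proofs for Section 4.3

**Proof of Theorem 11.** In a zero-sum game, $\partial\Xi=\operatorname{diag}(I_{d_1},-I_{d_2})\nabla^2f$. A balanced matrix $H$ satisfies $(-1)^{d_2}\det H\ge0$. So every $\epsilon$-balanced point is an $\epsilon$-equilibrium of nonnegative index, and Theorem 8 gives the first claim.

For hardness, we use a smooth version of the path construction of Hirsch et al. (1989) and Rubinstein (2016), followed by an imitation game (cf. McLennan and Tourky, 2010). Take a PPADS graph on $\{0,1\}^N$.

*The curves.* Work in $\mathbb R^D$ with $D=2N+3$. Call the last coordinate the *height*, and let $e$ be its unit vector. At height zero, draw each edge $u\to v$ as the polygonal path
$$(u,u,0,0)\to(u,u,1,0)\to(u,v,1,0)\to(u,v,1,1)\to(v,v,1,1)\to(v,v,0,1)\to(v,v,0,0).$$
Prepend the segment from $e$ to the origin to the path that starts at $0^N$.

All segments have length at least $1$, and consecutive segments are orthogonal. Any two non-consecutive segments are at distance at least $1$. Indeed, either their projections to the two scalar coordinates displayed above are that far apart, or one of the two $N$-bit blocks is constant on both and takes different values. The segments near a given point can be found by rounding its two blocks and calling the circuits.

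Round each corner, within distance $0.1$ of it, by a fixed smooth convex planar arc. We obtain disjoint oriented smooth curves whose unit tangent $T$ satisfies $e^\top T\le0$. In a tube of constant radius, and away from the endpoints, the nearest-point projection to the curves is smooth with bounded derivatives. Let $\mathbf n$ be the displacement of a point from its projection.

*The vector field.* Define $\psi$ on the curves to be $1$, except on the first and last segment of each path. There it is a fixed smooth nondecreasing function of the distance $t$ to the endpoint. It equals $-3$ for $t\le0.1$, equals $t-\frac12$ for $t\in[0.4,0.6]$, and equals $1$ for $t\ge0.8$. Extend $\psi$ and $T$ to the tube by projection.

Let $h=c_0/D$ for a small absolute constant $c_0$, and put $\varphi=\psi-\|\mathbf n\|^2/h^2$. Let $\vartheta\in[0,1]$ be a fixed smooth function of $\varphi$ that equals $0$ for $\varphi\le-2$ and $1$ for $\varphi\ge-1$. Set $\vartheta=0$ outside the tube, and define
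$$V(x)=(1-\vartheta)(2e-x)+\vartheta\,(\varphi T-\mathbf n).$$

Suppose $\|V(x)\|\le\delta\le h^2$. There are three cases.

- If $\vartheta=0$, then $x$ is within $\delta$ of $2e$.
- If $0<\vartheta<1$, then $\varphi\le-1$ and $\|\mathbf n\|\le2h$. Thus $e^\top V\ge(1-\vartheta)/2-2h$, which gives $1-\vartheta\le6h$. But then $\|V\|\ge1-6h(1+\|2e-x\|)\ge1/2$, a contradiction.
- If $\vartheta=1$, then $\|V\|^2=\varphi^2+\|\mathbf n\|^2$. So $\|\mathbf n\|\le\delta$ and $|\psi|\le2\delta$. Hence $x$ is within $3\delta$ of the point $t=\frac12$ on an end segment.

At the zero next to a sink, $\partial V=-I$. At the zero next to a source, $\partial V$ is $+1$ along $T$ and $-1$ on the normal directions.

We now remove the two known zeros, at $2e$ and $e/2$. Consider the cylinder of radius $h$ around the axis $\mathbb Re$, between heights $0.15$ and $3$. In it, the component of $V$ normal to the axis is minus the displacement from the axis. Subtract $4\,\mathrm b(x)\,e$ from $V$, where $\mathrm b$ is a smooth bump with values in $[0,1]$, supported in the cylinder, and equal to $1$ on the axis between heights $0.2$ and $2.5$.

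The normal component is unchanged, and now $e^\top V\le-1/2$ along the axis of the cylinder. The first two derivatives of $V$ are polynomially bounded. For a small enough inverse-polynomial $\delta$, the cylinder therefore contains no point with $\|V\|\le\delta$.

*The game.* Let
$$c_1(x,y)=\tfrac12\|x-y\|^2,\qquad c_2(x,y)=\tfrac12\|y-x-V(x)\|^2 .$$
Each loss is strongly convex in the player's own variable. The gradient field is $\Xi=(x-y,\ y-x-V(x))$, and $\det\partial\Xi=\det(-\partial V)$.

If $\|\Xi\|\le\epsilon$, then $\|V(x)\|\le2\epsilon$. So $x$ is within $6\epsilon$ of the zero next to a sink, or of the zero next to a source other than $0^N$. At the zero next to a source, $\det\partial\Xi=-1$ and $\|(\partial\Xi)^{-1}\|=O(1)$. For a small enough inverse-polynomial $\epsilon$, if $x$ is near such a zero, then every matrix within $\epsilon$ of $\partial\Xi(x,y)$ has negative determinant.

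Hence every $\epsilon$-equilibrium of nonnegative index identifies a sink. Such equilibria exist, because every sink gives an exact one. ∎
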